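\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\title{\bf Estimating CoVaR within Financial Networks at the Optimal Rate:\\ A Two-Step Network-Kernel Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
CoVaR is a quantile of one institution's loss, given that $m$ other institutions are at their values-at-risk. \citet{H23} proved that a two-step kernel estimator of CoVaR is asymptotically normal, with best rate $n^{-2/(m+4)}$ however the institutions are linked. We show that the links determine the optimal rate. Consider the dependence network that remains after conditioning on the target loss and on arbitrary hidden common factors. Let $r$ be the size of its largest cliques, and let $\nu$ be the largest number of disjoint cliques of that size. For smoothness $s$, we construct a two-step estimator that is asymptotically normal at the rate
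\[
n^{-s/(2s+r)}(\log n)^{(\nu-1)(s+r)/(2s+r)}.
\]
We prove that this rate is minimax optimal for every network, including the power of the logarithm. For $s=2$, the earlier rate is optimal only when the network is complete. The optimal rate is $n^{-1/3}$ for a star, and $n^{-2/5}$ up to logarithms for a common-factor model, for every fixed $m$. We also prove that the earlier theorem holds without its two additional bandwidth restrictions.
\end{abstract}

\section{Introduction}

Losses spread through a financial system along two channels. Institutions are exposed to the same markets, and they hold claims on one another. The first channel involves nearly everyone, while the second is often sparse. CoVaR \citep{AB16} measures the combined effect: it is the value-at-risk of an institution when another is in distress. Because distress is seldom confined to one place, \citet{H23} studies the version in which $m$ losses $X_1,\dots,X_m$ are at prescribed quantiles simultaneously.

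The estimator of \citet{H23} uses $n$ independent simulated loss vectors. It replaces the unknown quantiles by order statistics and then takes a kernel-weighted quantile of the target loss $Y$. The main result, Theorem~3 there, is a central limit theorem whose best rate is $n^{-2/(m+4)}$. With ten conditioning institutions, halving the error thus takes $128$ times as many runs. The network enters this rate only through its number of nodes.

In this paper, we determine the optimal rate for every network and attain it with a two-step estimator. Suppose that, given $Y$ and a hidden factor $Z$, the density of $X$ factorizes over the cliques of a graph, with $s$ times continuously differentiable factors. Let $r$ be the clique number of the graph, and let $\nu$ be the largest number of disjoint cliques of size $r$. Our estimator is asymptotically normal at the rate
\begin{equation}\label{rate}
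\varepsilon_n(r,\nu)=n^{-\frac{s}{2s+r}}(\log n)^{\frac{(\nu-1)(s+r)}{2s+r}}
\end{equation}
(Theorem~\ref{thm:clt}), and no estimator has a worst-case error of smaller order (Theorem~\ref{thm:lower}). The complete graph imposes no structure, and for $s=2$ it gives back $n^{-2/(m+4)}$. A single missing edge already improves the exponent. The gain requires no derivatives of the factors beyond the second, and it is achieved with a second-order kernel.

\textit{Why allow hidden factors?}---Common market exposure destroys conditional independence among observed losses, so a sparse graph is plausible only after the market is accounted for. We place no restriction on the dimension or the law of $Z$, and we never estimate it.

\textit{Why change the kernel?}---A product kernel uses only those runs in which all $m$ losses are close to their quantiles. When cliques are small, runs in which only a few losses are close are informative too. We use them through a signed sum of product kernels of different shapes.

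We also strengthen the theorem of \citet{H23} for the original estimator, with no network assumption. That theorem imposes two extra bandwidth restrictions to make the first step negligible. Theorem~\ref{thm:product} removes both.

\subsection{Literature Review}

For a single condition, \citet{HLH22} obtain the rate $n^{-1/3}$ by batching, and $n^{-1/2}$ by using the algebraic form of delta-gamma portfolios. \citet{LSH} treat portfolios that must be repriced by inner simulation. Their nearly canonical rate is measured in the inner budget, with the cost of outer scenarios taken as negligible. Extreme-value methods \citep{NZZ22,WLL26} address levels that tend to one. We work in the setting of \citet{H23}, where the levels are fixed and only the simulated losses are available.

For conditional quantiles at a known point, local polynomials attain $n^{-s/(2s+m)}$ \citep{C91}, the classical rate of \citet{S80}. It is well known that structure can lower the effective dimension. \citet{S94} gives global rates for models with low-order interactions. Closest to our exponent, \citet{VTA24} estimate positive Lipschitz Markov densities in $L^1$ at the rate $n^{-1/(2+r)}$, up to logarithms. \citet{R15} studies pointwise density estimation with independent blocks, and \citet{VL21} and \citet{BS23} treat finite mixtures of structured densities. These results do not cover arbitrary mixtures over hidden factors, and they give no limit law for CoVaR. To our knowledge, the role of $\nu$ has not been identified before.

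Our kernel uses the sparse tensor construction of \citet{Sm63}. Enlarging its index set in non-critical directions to save logarithms goes back to Telyakovskii; see \citet{DTU18}. That a product of univariate densities has mixed smoothness is noted, for example, by \citet{D20}. The new ingredients here are a covering bound for overlapping cliques (Lemma~\ref{lem:block}), the index set derived from it, and a matching extremal construction (Lemma~\ref{lem:ext}). Table~\ref{tab:comp} compares the methods.

\begin{table}[ht]
\centering\small
\caption{Rates of Convergence of CoVaR Estimators}\label{tab:comp}
\begin{tabular}{llll}
\toprule
Estimator & Conditions & Structure used & Rate\\
\midrule
Batching \citep{HLH22} & $m=1$ & none & $n^{-1/3}$\\
IS-inspired \citep{HLH22} & $m=1$ & delta-gamma formula & $n^{-1/2}$\\
Product kernel \citep{H23} & any $m$ & none & $n^{-2/(m+4)}$\\
Network kernel (this paper) & any $m$ & the pair $(r,\nu)$ & $\varepsilon_n(r,\nu)$, optimal\\
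\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prob} states the problem and the assumptions. Section~\ref{sec:est} defines the estimator and treats its consistency, asymptotic normality and optimal bandwidth. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:prob}

Let $X=(X_1,\dots,X_m)^\top$ and $Y$ have joint density $f$. Put $g(x,y)=\int_{-\infty}^y f(x,t)\dd t$ and $f_X(x)=g(x,\infty)$. Fix $\alpha_1,\dots,\alpha_m,\beta\in(0,1)$. Let $q_j$ be the $\alpha_j$-quantile of $X_j$, and let $q=(q_1,\dots,q_m)^\top$. The target $\theta=\mathrm{CoVaR}_{\alpha,\beta}$ solves $g(q,\theta)/f_X(q)=\beta$. Equivalently, the function
\[
u(x)=g(x,\theta)-\beta f_X(x)
\]
vanishes at $q$. We observe i.i.d.\ copies $(X^i,Y^i)$, $i=1,\dots,n$, of $(X,Y)$.

Fix $\rho\in(0,1]$, $B\ge1$ and an integer $s\ge1$. Let $\X=q+[-2\rho,2\rho]^m$ and $\Y=[\theta-\rho,\theta+\rho]$.

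\begin{assumption}\label{as:dens}
The functions $f_X$ and $f$ are continuous, with values in $[1/B,B]$, on $\X$ and $\X\times\Y$ respectively.
\end{assumption}

A \emph{network} is a family $\A$ of nonempty subsets of $[m]=\{1,\dots,m\}$ that contains all singletons and all nonempty subsets of its members. The main example is the family of cliques of a graph. Define
\[
r=\max_{S\in\A}|S|,\qquad \nu=\text{the largest number of pairwise disjoint $S\in\A$ with $|S|=r$}.
\]
In particular, $\nu=m$ when $r=1$. Write $x_S=(x_j)_{j\in S}$. For an $s$ times continuously differentiable $\phi$, let $\|\phi\|_{C^s}$ be the largest supremum norm on $\X$ of its derivatives of total order at most $s$. For a function $v$ on $\X$, set
\[
\|v\|_{\A,s}=\inf\Big\{\int\prod_{S\in\A}\|\phi_S(\cdot,z)\|_{C^s}\,\pi(\mathrm dz)\ :\ v(x)=\int\prod_{S\in\A}\phi_S(x_S,z)\,\pi(\mathrm dz)\text{ on }\X\Big\}.
\]
The infimum is over all $\sigma$-finite measures $\pi$ and jointly measurable real factors $\phi_S$.

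\begin{assumption}\label{as:net}
(i) $\|u\|_{\A,s}\le B$. (ii) The functions $g(\cdot,y)$ for $y\in(-\infty,\infty]$ and $f(\cdot,y)$ for $y\in\Y$ are $B$-Lipschitz on $\X$.
\end{assumption}

If $r=m$, then $\|u\|_{\A,s}\le\|u\|_{C^s}$, so (i) is ordinary smoothness. We write $\mathcal P$ for the class of laws that satisfy Assumptions~\ref{as:dens} and~\ref{as:net} with the given $\A,s,\rho,B$.

\begin{remark}\label{rem:markov}
Suppose that, given $Y$ and a hidden factor $Z$ with law $\pi$, the vector $X$ has a positive continuous density that is Markov with respect to a graph with cliques $\A$. The Hammersley--Clifford theorem \citep{L96} gives
\[
f(x,y)=\int\prod_{S\in\A}\phi_S(x_S,y,z)\,\pi(\mathrm dz).
\]
If $y\mapsto\int\prod_S\|\phi_S(\cdot,y,z)\|_{C^s}\,\pi(\mathrm dz)$ is integrable on $\R$ and bounded on $\Y$, then Assumption~\ref{as:net} holds for some $B$. For (i), take $(y,z)$ as the mixing variable and absorb $\I\{y\le\theta\}-\beta$ into one factor. Part (ii) follows from the product rule. No smoothness in $y$ or $z$ is used.
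\end{remark}

\begin{assumption}\label{as:ker}
The kernel $K$ is Lipschitz, vanishes outside $[-1,1]$, and has order $s$. That is, $\int K=1$ and $\int t^aK(t)\dd t=0$ for all integers $1\le a<s$.
\end{assumption}

\begin{assumption}\label{as:bw}
The bandwidth $\delta_n\in(0,1/2]$ satisfies $\delta_n\to0$ and $n\delta_n^{r+1}\to\infty$.
\end{assumption}

We use the abbreviations
\[
L_n=\log_2\frac1{\delta_n},\qquad V_n=\frac{L_n^{\nu-1}}{\delta_n^{r}},\qquad e_n=\sqrt{\frac{V_n}{n}},\qquad a_n=\delta_n^sL_n^{\nu-1},\qquad h_n=\delta_n^{\frac{2r}{r+1}}.
\]
Here $e_n$ and $a_n$ will be the orders of the standard deviation and of the bias. Assumption~\ref{as:bw} gives $e_n\to0$ and $a_n\to0$. Since $4r\le(r+1)^2$, it also gives $nh_n^2\to\infty$. Throughout, $\N=\{0,1,\dots\}$, and $C$ denotes constants that depend only on $m,s,\rho,B,K,\alpha,\beta$.

\section{A Two-Step Network-Kernel Estimation}\label{sec:est}

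Let $K_a(t)=2^a\rho^{-1}K(2^at/\rho)$ for $a\in\N$. Put $D_0=K_0$ and $D_a=K_a-K_{a-1}$ for $a\ge1$. For a vector of levels $l\in\N^m$, write $|l|=\sum_jl_j$ and $D_l(x)=\prod_jD_{l_j}(x_j)$. Summing $D_l$ over a cube $\{0,\dots,a\}^m$ gives an ordinary product kernel. We sum over a different set.

Any $b$ members of $\A$ cover at most $(r-1)b+\min(b,\nu)$ nodes. Indeed, after deleting repeated nodes, at most $\min(b,\nu)$ of them still have size $r$. Covering $k$ nodes therefore takes at least
\[
\chi(k)=\min\{b\in\N:\ (r-1)b+\min(b,\nu)\ge k\},\qquad 0\le k\le m,
\]
members. Define the \emph{covering cost} of $l$ and the \emph{network kernel} by
\begin{equation}\label{kernel}
c(l)=\sum_{t\ge1}\chi\big(\#\{j:l_j\ge t\}\big),\qquad
\LL_n=\Big\{l:\ c(l)+\frac{|l|}{r}\le 2L_n\Big\},\qquad H_n=\sum_{l\in\LL_n}D_l .
\end{equation}
The kernel depends on the network only through $(r,\nu)$. Let
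\[
\Psi_n(x,y)=\frac1n\sum_{i=1}^nH_n(X^i-x)\big(\I\{Y^i\le y\}-\beta\big).
\]

\begin{description}
\item[Step 1.] For each $j$, let $\hat q_j$ be the $\lceil\alpha_jn\rceil$-th smallest of $X^1_j,\dots,X^n_j$.
\item[Step 2.] Let $\hat Y(t)=\inf\{y:\Psi_n(\hat q,y)\ge t\}$, with the value $0$ if the infimum is not finite. The estimator is $\hat Y=\hat Y(0)$.
\end{description}

When the weights $H_n(X^i-\hat q)$ have a positive sum, Step~2 sorts the $Y^i$ and stops where the normalized cumulative weight first reaches $\beta$. Both steps use the same sample. The weights may be negative, so $\Psi_n$ need not be monotone in $y$.

\subsection{Consistency}

For deterministic $(x,y)$, put $\bar\Psi_n(x,y)=\E\Psi_n(x,y)$ and $G_n=\Psi_n-\bar\Psi_n$. In the spirit of \citet{H23}, we separate the first-step fluctuation, the sampling fluctuation and the mean:
\begin{equation}\label{decomp}
\Psi_n(\hat q,y)=\underbrace{G_n(\hat q,y)-G_n(q,y)}_{\text{Term I}}+\underbrace{G_n(q,y)}_{\text{Term II}}+\underbrace{\bar\Psi_n(\hat q,y)}_{\text{Term III}} .
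\end{equation}
Write $\mathsf D_lv(x)=\int D_l(x'-x)v(x')\dd x'$ and $\mathsf H_n=\sum_{l\in\LL_n}\mathsf D_l$. The network enters the upper bounds only through the next lemma. Its idea is that each factor can supply $s$ derivatives, so a set of coordinates that needs many factors to be covered gains many derivatives.

\begin{lemma}\label{lem:block}
Suppose that Assumption~\ref{as:ker} holds. For $|x-q|_\infty\le\rho$ and $l\in\N^m$, we have
\[
|\mathsf D_lv(x)|\le C2^{-sc(l)}\|v\|_{\A,s}.
\]
\end{lemma}

We have $\chi(k)\ge k/r$, with equality for $k\ge1$ exactly at the $\nu$ values $r,2r,\dots,\nu r$. These values produce the factor $L_n^{\nu-1}$ in the following bounds. For $T\subseteq[m]$, let $\partial_T$ denote one derivative in each coordinate of $T$.

\begin{lemma}\label{lem:kernel}
Suppose that Assumptions~\ref{as:ker} and~\ref{as:bw} hold, and let $|x-q|_\infty\le\rho$.
\begin{enumerate}
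\item[(i)] $|\mathsf H_nv(x)-v(x)|\le Ca_n\|v\|_{\A,s}$. If $K$ has order $s+1$, the left side is $o(a_n)$ for each fixed $v$ with $\|v\|_{\A,s}<\infty$.
\item[(ii)] $\mathsf H_nv(x)-v(x)\to0$, uniformly over $x$ and over $B$-Lipschitz $v$.
\item[(iii)] $\|H_n\|_1\le CL_n^m$, $\|H_n\|_\infty\le CV_n$, and $\|\partial_TH_n\|_2\le Ch_n^{-|T|}V_n^{1/2}$ for all $T\subseteq[m]$.
\end{enumerate}
\end{lemma}

The next lemma controls Term III, and the one after it controls Terms I and II.

\begin{lemma}\label{lem:mean}
Suppose that Assumptions~\ref{as:dens}--\ref{as:bw} hold, and fix $M>0$. The following hold uniformly over $\mathcal P$ and over $x\in U_n=\{x:|x-q|_\infty\le M/\sqrt n\}$.
\begin{enumerate}
\item[(i)] $\bar\Psi_n(q,\theta)=O(a_n)$ and $\bar\Psi_n(x,\theta)-\bar\Psi_n(q,\theta)=o(e_n)$.
\item[(ii)] $\sup_{y\in\Y}|\partial_y\bar\Psi_n(x,y)-f(q,y)|\to0$.
\item[(iii)] $\sup_{y\le\theta-\rho}\bar\Psi_n(x,y)\le-\rho/(2B)$ for large $n$.
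\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
Suppose that Assumptions~\ref{as:dens}--\ref{as:bw} hold. The following hold uniformly over $\mathcal P$.
\begin{enumerate}
\item[(i)] $\hat q-q=O_p(n^{-1/2})$ and $\sup_y|G_n(\hat q,y)-G_n(q,y)|=o_p(e_n)$.
\item[(ii)] $\sup_y|G_n(q,y)|=O_p(e_n)$, and $\sup_{|y-\theta|\le\eta_n}|G_n(q,y)-G_n(q,\theta)|=o_p(e_n)$ whenever $\eta_n\to0$.
\end{enumerate}
\end{lemma}

Together they give consistency with a uniform rate.

\begin{theorem}\label{thm:cons}
Suppose that Assumptions~\ref{as:ker} and~\ref{as:bw} hold. Then
\[
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \pr_P\big\{|\hat Y-\theta|>M(e_n+a_n)\big\}=0 .
\]
\end{theorem}

\subsection{Asymptotic Normality}

For a limit law, we must exclude cancellation in the variance of the signed sum $H_n$. We do so with a function that is large at $q$ but small in $L^2$. The same function will give the minimax lower bound.

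\begin{lemma}\label{lem:ext}
For every integer $k\ge1$ there is a smooth function $W_k$ with
\[
W_k(q)=\binom{k+\nu-1}{\nu-1},\qquad \|W_k\|_2^2\le Ck^{\nu-1}2^{-rk},\qquad \|W_k\|_{\A,s}\le C2^{sk},
\]
where $C$ depends only on $m,s,\rho$. Consequently, $\|H_n\|_2^2\asymp V_n$ under Assumptions~\ref{as:ker} and~\ref{as:bw}.
\end{lemma}

We can now state the main result. Define
\begin{align*}
b_n&=-\frac{\mathsf H_nu(q)}{f(q,\theta)},\\
\sigma_n^2&=\frac{1}{nf(q,\theta)^2}\int H_n^2(x-q)\big[\beta(1-\beta)f_X(x)+(1-2\beta)u(x)\big]\dd x,\\
\hat s_n^2&=\frac1{n^2}\sum_{i=1}^nH_n^2(X^i-\hat q)\big(\I\{Y^i\le\hat Y\}-\beta\big)^2 .
\end{align*}

\begin{theorem}\label{thm:clt}
Suppose that Assumptions~\ref{as:dens}--\ref{as:bw} hold and that $n\delta_n^{2s+r}L_n^{\nu-1}=O(1)$. Then $b_n=O(a_n)=O(e_n)$, and
\[
\frac{\hat Y-\theta-b_n}{\sigma_n}\Rightarrow N(0,1),\qquad \sigma_n\asymp e_n=\Big(\frac{L_n^{\nu-1}}{n\delta_n^r}\Big)^{1/2}.
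\]
Suppose in addition that $n\delta_n^{2s+r}L_n^{\nu-1}\to0$ or that $K$ has order $s+1$. Then $b_n=o(\sigma_n)$. In this case, for each $z>0$, the interval $[\hat Y(-z\hat s_n),\hat Y(z\hat s_n)]$ has length $2z\sigma_n(1+o_p(1))$ and covers $\theta$ with probability tending to $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

The effective sample size is $n\delta_n^r/L_n^{\nu-1}$, in place of $n\delta_n^m$ for a product kernel, while the bias stays of order $\delta_n^s$ up to logarithms. The first step does not affect the limit. The interval uses the inversion idea of \citet{W52} and needs no density estimate. Its coverage statement is for each fixed law.

The same proof applies to the original estimator $\hat Y^{\rm prod}$. This is obtained by replacing $H_n$ with $\prod_j\delta_{n,j}^{-1}K(x_j/\delta_{n,j})$. Let $\Delta_n=\prod_j\delta_{n,j}$.

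\begin{theorem}\label{thm:product}
Suppose that Assumption~\ref{as:dens} holds, that $u$ is twice continuously differentiable on $\X$, and that $K\ge0$ satisfies Assumption~\ref{as:ker} with $s=2$. If $n\Delta_n\to\infty$, and $\delta_{n,j}\to0$ and $\sqrt{n\Delta_n}\,\delta_{n,j}^2=O(1)$ for all $j$, then
\[
\sqrt{n\Delta_n}\Big(\hat Y^{\rm prod}-\theta-\sum_j\delta_{n,j}^2\mu_j\Big)\Rightarrow
N\Big(0,\ \frac{\beta(1-\beta)f_X(q)}{f(q,\theta)^2}\Big[\int K^2\Big]^m\Big),
\]
where $\mu_j=-\partial_j^2u(q)\int t^2K(t)\dd t\big/\big(2f(q,\theta)\big)$.
\end{theorem}

This is the conclusion of Theorem~3 of \citet{H23}, whose bias formula involves the same second derivatives. The restrictions $n\Delta_n\delta_{n,j}^2\to\infty$ and $\Delta_n\log\log n\to0$ imposed there are not needed. The first step is negligible even when its error exceeds a bandwidth.

\subsection{Bandwidth Selection}

The orders $e_n$ and $a_n$ balance at
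\begin{equation}\label{opt}
\delta_n^*=\big(n(\log n)^{\nu-1}\big)^{-1/(2s+r)} .
\end{equation}
This choice satisfies the bandwidth conditions of Theorem~\ref{thm:cons} and of the first part of Theorem~\ref{thm:clt}. It gives $e_n\asymp a_n\asymp\varepsilon_n(r,\nu)$. The next theorem shows that no other bandwidth, and no other method, does better. Let $\mathcal P^\circ\subseteq\mathcal P$ consist of the laws with no hidden factor, meaning that the density of $X$ given $Y$ is itself a product over $\A$.

\begin{theorem}\label{thm:lower}
Let $\A$ be any network, and let $B$ be large enough in terms of $m,s,\rho,\alpha,\beta$. There is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde\theta}\ \sup_{P\in\mathcal P^\circ}\ \pr_P\big\{|\tilde\theta-\theta|\ge c\,\varepsilon_n(r,\nu)\big\}\ge\frac13,
\]
where the infimum is over all estimators based on the sample. Hence $\varepsilon_n(r,\nu)$ is the minimax rate over both $\mathcal P^\circ$ and $\mathcal P$.
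\end{theorem}

Thus hidden factors cost nothing in the rate, and knowing the whole network is worth no more than knowing $(r,\nu)$. Even this pair can be selected from the data, by the comparison method of \citet{Le90}.

Order the possible pairs lexicographically. They are $(1,m)$ and the pairs $(r',\nu')$ with $2\le r'\le m$ and $1\le\nu'\le m/r'$. For each pair $p$, let $\hat Y_p$ be the estimator built from $p$ with bandwidth \eqref{opt}. Fix any $\lambda_n\to\infty$. Let $\hat p$ be the smallest $p$ such that $|\hat Y_p-\hat Y_{p'}|\le\lambda_n\varepsilon_n(p')$ for all $p'\ge p$.

\begin{corollary}\label{cor:adapt}
Suppose that Assumption~\ref{as:ker} holds. For every network, $\hat Y_{\hat p}-\theta=O_p\big(\lambda_n\varepsilon_n(r,\nu)\big)$ uniformly over $\mathcal P$.
\end{corollary}

\section{Examples}\label{sec:ex}

The examples are analytical, and we take $s=2$.

\subsection{Common Risk Factors}

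Let $X_j=A_j(Z)+\xi_j$ and $Y=A_0(Z)+\xi_0$, where $Z,\xi_0,\dots,\xi_m$ are independent. The $A_j$ are arbitrary measurable functions, such as delta-gamma approximations or discontinuous payoffs. Suppose that each shock $\xi_j$ has a positive bounded density $p_j$ with two bounded continuous derivatives. Then
\[
f(x,y)=\E\Big[p_0\big(y-A_0(Z)\big)\prod_{j=1}^mp_j\big(x_j-A_j(Z)\big)\Big].
\]
Assumption~\ref{as:dens} holds, and Remark~\ref{rem:markov} applies with the empty graph. The exponent is therefore $2/5$ for every $m$ and every dimension of $Z$. \citet{H23} obtains this exponent only for $m=1$.

\subsection{Direct Links}

Table~\ref{tab:ex} allows direct links in addition to common factors. In the core--periphery network, a core of $d\ge3$ nodes is complete. Each peripheral node is linked only to core nodes, and not to all of them. The star and the chain have the same clique number, yet for $m\ge4$ the chain is strictly harder.

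\begin{table}[ht]
\centering
\caption{Minimax Rates for Different Networks ($s=2$)}\label{tab:ex}
\begin{tabular}{lccl}
\toprule
Network & $r$ & $\nu$ & Rate\\
\midrule
No direct links & $1$ & $m$ & $n^{-2/5}(\log n)^{3(m-1)/5}$\\
Star & $2$ & $1$ & $n^{-1/3}$\\
Chain & $2$ & $\lfloor m/2\rfloor$ & $n^{-1/3}(\log n)^{2(\lfloor m/2\rfloor-1)/3}$\\
Core--periphery & $d$ & $1$ & $n^{-2/(d+4)}$\\
Complete & $m$ & $1$ & $n^{-2/(m+4)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

The minimax rate for estimating CoVaR from simulated losses depends on the network through two numbers: the size of its largest cliques, and how many of them can be disjoint. A two-step estimator with a network kernel attains this rate, is asymptotically normal, and yields confidence intervals. The results are asymptotic with $m$ fixed. The constants and logarithmic factors can be large when $m$ is large, and we have not studied finite-sample performance.

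\appendix

\section{Proof of Lemma \ref{lem:block}}

By Fubini's theorem, it suffices to treat $v=\prod_S\phi_S$ with $\|\phi_S\|_{C^s}\le1$. Translate so that $x=0$. The function $D_l$ is supported in $\prod_jI_j$, where $I_j=[-\rho_j,\rho_j]$ and $\rho_j=\rho\min(1,2^{1-l_j})$. Also $\|D_l\|_1\le C$. If $l_j\ge1$, then $D_{l_j}$ is orthogonal to the polynomials of degree less than $s$.

\emph{Decomposing the factors.} For $0\le a<s$, let $Q_{j,a}$ be the $L^2(I_j)$ projection, in the variable $x_j$, onto the Legendre polynomial of degree $a$. Let $Q_{j,s}=\mathrm{Id}-\sum_{a<s}Q_{j,a}$. For $0\le a\le s$, the operator $Q_{j,a}$ annihilates polynomials of degree less than $a$. By scaling, its norm on bounded functions does not depend on $\rho_j$. Subtracting a Taylor polynomial in $x_j$ therefore gives
\[
\|Q_{j,a}\phi\|_\infty\le C\rho_j^{w}\|\partial_j^w\phi\|_\infty\qquad(0\le w\le a),
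\]
with norms taken on $\prod_jI_j$.

For $\gamma\in\{0,\dots,s\}^S$, put $Q_\gamma=\prod_{j\in S}Q_{j,\gamma_j}$, and set $\gamma_j=0$ for $j\notin S$. Operators and derivatives in different variables commute. Hence, for every $w\in\N^m$ with $w\le\gamma$ and $|w|\le s$,
\begin{equation}\label{Qbound}
\|Q_\gamma\phi_S\|_\infty\le C2^{-\sum_jw_jl_j}.
\end{equation}
Let $J_t=\{j:l_j\ge t\}$ and $\gamma(J)=\sum_{j\in J}\gamma_j$. Choose $w$ greedily: visit the coordinates in decreasing order of $l_j$, and make each $w_j$ as large as the two constraints allow. Then $w(J_t)=\min\{s,\gamma(J_t)\}$ for all $t$. Since $\sum_jw_jl_j=\sum_{t\ge1}w(J_t)$, the bound \eqref{Qbound} becomes
\begin{equation}\label{greedy}
\|Q_\gamma\phi_S\|_\infty\le C2^{-\sum_{t\ge1}\min\{s,\gamma(J_t)\}}.
\end{equation}

\emph{Covering.} Since $\phi_S=\sum_\gamma Q_\gamma\phi_S$, the function $v$ is a sum of at most $C$ terms $\prod_SQ_{\gamma^S}\phi_S$. Suppose that $\sum_S\gamma^S_j<s$ for some $j\in J_1$. Then the term is a polynomial of degree less than $s$ in $x_j$, and its integral against $D_l$ vanishes. So we may assume that $\sum_S\gamma_j^S\ge s$ for all $j\in J_1$.

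Fix $t\ge1$, and call $S$ \emph{full} if $\gamma^S(J_t)\ge s$. Let $F$ be the number of full sets, and let $J'$ be the set of nodes of $J_t$ that lie in no full set. Then
\[
\sum_S\min\{s,\gamma^S(J_t)\}\ \ge\ sF+\sum_{j\in J'}\sum_S\gamma_j^S\ \ge\ s(F+|J'|).
\]
The full sets and the singletons of $J'$ belong to $\A$ and cover $J_t$. Thus $F+|J'|\ge\chi(|J_t|)$. Multiplying \eqref{greedy} over $S$ now bounds the term by $C2^{-sc(l)}$. \qed

\section{Proof of Lemma \ref{lem:kernel}}

\emph{Counting.} Write $L=L_n$. We first show that
\begin{equation}\label{count}
\sum_{l\in\LL_n}2^{|l|}\le CL^{\nu-1}2^{rL}=CV_n,\qquad \sum_{l\notin\LL_n}2^{-sc(l)}\le CL^{\nu-1}2^{-sL}=Ca_n .
\end{equation}
For $k\in[m]$, let $d_k$ be the number of $t\ge1$ with $|J_t|=k$. The vector $(d_k)$ determines $l$ up to a permutation, and $|l|=\sum_kkd_k$ and $c(l)=\sum_k\chi(k)d_k$.

Call $k$ critical if $k\in\{r,2r,\dots,\nu r\}$. The definition of $\chi$ gives $\chi(k)=k/r$ for critical $k$, and $\chi(k)\ge(k+1)/r$ for all other $k\in[m]$. Put
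\[
R=\sum_{b=1}^\nu b\,d_{br},\qquad A=\sum_{k\text{ non-critical}}\frac krd_k,\qquad E=\sum_{k\text{ non-critical}}\Big(\chi(k)-\frac kr\Big)d_k .
\]
Then $|l|=r(R+A)$ and $c(l)=R+A+E$. Moreover, $l\in\LL_n$ if and only if $R\le t_0$, where $t_0=L-A-E/2\le L$.

Fix the non-critical $d_k$. At most $(R+1)^{\nu-1}$ choices of the critical ones give a prescribed $R\in\N$. Up to the factor $m!$, the contributions to the two sums in \eqref{count} are therefore at most
\begin{align*}
\sum_{R\in\N,\,R\le t_0}(R+1)^{\nu-1}2^{r(R+A)}&\le CL^{\nu-1}2^{rL}2^{-rE/2},\\
\sum_{R\in\N,\,R>t_0}(R+1)^{\nu-1}2^{-s(R+A+E)}&\le CL^{\nu-1}2^{-sL}2^{-sE/2}.
\end{align*}
Both bounds also hold when $t_0<0$. Since $E$ is at least $1/r$ times the sum of the non-critical $d_k$, we may sum over these variables. This proves \eqref{count}.

\emph{Part (i).} The sum of $D_l$ over $\{0,\dots,a\}^m$ is $\prod_jK_a(x_j)$, an approximate identity. Hence $v(x)=\sum_l\mathsf D_lv(x)$ whenever $v$ is continuous and the series converges absolutely. Lemma~\ref{lem:block} and \eqref{count} give the first claim.

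Now let $K$ have order $s+1$. For a product of polynomial factors, the first claim with $s+1$ in place of $s$ gives an error $O(\delta_na_n)$. Polynomials are dense in $C^s$ of a cube. By telescoping, every product of $C^s$ factors is thus a $\|\cdot\|_{\A,s}$-limit of such products, and its error is $o(a_n)$. Dominated convergence in $z$ extends this to mixtures.

\emph{Part (ii).} For $l\ne0$, integrate first in a coordinate of largest level. This gives $|\mathsf D_lv(x)|\le C2^{-\max_jl_j}$. Since $c(l)\le|l|$, every $l\notin\LL_n$ has $\max_jl_j>L/m$. The error is thus bounded by the tail of a convergent series.

\emph{Part (iii).} Both $c(l)$ and $|l|$ are at least $\max_jl_j$. So $l\in\LL_n$ implies $l_j\le2rL/(r+1)$, that is, $2^{l_j}\le1/h_n$. In particular $|\LL_n|\le CL^m$, which bounds $\|H_n\|_1$. Furthermore,
\[
|\partial_TH_n|\le Ch_n^{-|T|}\bar H,\qquad \bar H(x)=\sum_{l\in\LL_n}2^{|l|}\,\I\{|x_j|\le2^{1-l_j}\text{ for all }j\}.
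\]
By \eqref{count}, $\|\bar H\|_\infty\le CV_n$. Finally,
\[
\|\bar H\|_2^2\le C\sum_{l,l'\in\LL_n}2^{\sum_j\min(l_j,l'_j)}
\le C\sum_{l,l'\in\LL_n}\big(2^{|l|}+2^{|l'|}\big)2^{-\sum_j|l_j-l_j'|/2}\le CV_n .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:mean}}

For large $n$ and $x\in U_n$, the support of $H_n(\cdot-x)$ lies in $\X$, and
\[
\bar\Psi_n(x,y)=\mathsf H_n[g(\cdot,y)-\beta f_X](x).
\]
Since $u(q)=0$, Lemma~\ref{lem:kernel}(i) gives $\bar\Psi_n(q,\theta)=O(a_n)$. Since $u$ is Lipschitz,
\[
|\bar\Psi_n(x,\theta)-\bar\Psi_n(q,\theta)|\le C\|H_n\|_1M/\sqrt n\le CML_n^m/\sqrt n=o(e_n).
\]
On $\Y$ we have $\partial_y\bar\Psi_n(x,y)=\mathsf H_n[f(\cdot,y)](x)$, so (ii) follows from Lemma~\ref{lem:kernel}(ii). The same lemma shows that $\bar\Psi_n(x,y)\to g(q,y)-\beta f_X(q)$ uniformly in $y\in\R$. For $y\le\theta-\rho$ this limit is at most $-\rho/B$, which gives (iii). \qed

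\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

For a square-integrable function $A$, write $A_i=A(X^i,Y^i)$. We use the standard bound
\begin{equation}\label{maxineq}
\E\sup_{y\le\infty}\Big|\frac1n\sum_i\big(A_i\I\{Y^i\le y\}-\E[A_i\I\{Y^i\le y\}]\big)\Big|\le4\sqrt{\frac{\E A_1^2}{n}} .
\end{equation}
To see it, symmetrize with independent signs, at the cost of a factor $2$ \citep[Lemma~2.3.1]{VW96}. Given the data, the symmetrized sums in increasing order of $Y^i$ form a martingale. Doob's $L^2$ inequality costs another factor $2$.

Apply \eqref{maxineq} with $A=H_n(X-q)$, for which $\E A^2\le CV_n$. Apply it again with $A=H_n(X-q)\I\{|Y-\theta|\le\eta_n\}$, for which $\E A^2\le C\eta_nV_n$. This proves (ii).

Each marginal density of $X$ is at least $(4\rho)^{m-1}/B$ within $2\rho$ of its quantile. Hoeffding's inequality then gives $\hat q-q=O_p(n^{-1/2})$ uniformly. For the rest of (i), it therefore suffices to bound a supremum over $U_n$ for each fixed $M$.

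Since $H_n$ is a sum of products of univariate Lipschitz functions, the fundamental theorem of calculus gives
\begin{equation}\label{ftc}
H_n(x'-x)-H_n(x'-q)=\sum_{\emptyset\ne T\subseteq[m]}(-1)^{|T|}\int_{q_T}^{x_T}\partial_TH_n\big(x'-(t_T,q_{[m]\setminus T})\big)\dd t_T .
\end{equation}
Insert this into $G_n$, take absolute values, and enlarge each domain of integration to $|t_T-q_T|_\infty\le M/\sqrt n$. For each fixed $t_T$, use \eqref{maxineq} and Lemma~\ref{lem:kernel}(iii). We obtain
\[
\E\sup_{x\in U_n}\sup_y|G_n(x,y)-G_n(q,y)|\le Ce_n\sum_{T\neq\emptyset}\Big(\frac{2M}{\sqrt n\,h_n}\Big)^{|T|}.
\]
The right side is $o(e_n)$, because $nh_n^2\to\infty$. \qed

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

We prove the bound for $\hat Y(t_n)$, where $t_n=O_p(e_n)$ may be random. By \eqref{decomp} and Lemmas~\ref{lem:mean} and~\ref{lem:noise}, with probability tending to one we have $\Psi_n(\hat q,y)<t_n$ for all $y\le\theta-\rho$. Uniformly in $y\in\Y$, the same lemmas give
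\[
\Psi_n(\hat q,y)-t_n=\int_\theta^y\partial_y\bar\Psi_n(\hat q,t)\dd t+O_p(e_n+a_n).
\]
The integrand is at least $1/(2B)$ with probability tending to one.

Take $M$ large. With probability as close to one as desired, the left side is then negative for all $y\le\theta-M(e_n+a_n)$ and positive at $y=\theta+M(e_n+a_n)$. The first crossing lies between these two points. All the estimates are uniform over $\mathcal P$. \qed

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}

Choose disjoint $S_1,\dots,S_\nu\in\A$ of size $r$. Let $\varphi\in C^\infty(\R^r)$ be supported in $[-1,1]^r$, with $\varphi=1$ on $[-\frac12,\frac12]^r$ and $\int\varphi=0$. Define
\[
\varphi_{b,i}(x)=\varphi\big(2^i(x_{S_b}-q_{S_b})/\rho\big),\qquad W_k=\sum_{i\in\N^\nu,\ |i|=k}\ \prod_{b=1}^\nu\varphi_{b,i_b}.
\]
The value $W_k(q)$ is the number of terms in the sum. The $L^2$ norm of $W_k$ is taken on $\X$. It satisfies
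\begin{equation}\label{WL2}
\|W_k\|_2^2\le C\sum_{|i|=|i'|=k}2^{-r\sum_b\max(i_b,i_b')}
=C2^{-rk}\sum_{|i|=|i'|=k}2^{-r\sum_b|i_b-i'_b|/2}\le Ck^{\nu-1}2^{-rk}.
\end{equation}
The same bound holds on any fixed cube, with a constant that depends on its side.

For the network norm, the triangle inequality would lose a factor $k^{\nu-1}$. We avoid this loss by averaging over phases, a classical device of harmonic analysis. Let $\pi$ be the uniform law of $z=(\omega,\zeta_1,\dots,\zeta_\nu)$ on $[0,2\pi)^{\nu+1}$. Put
\[
\psi_b(x,z)=\sum_{i=0}^k2^{-si}\cos(i\omega+\zeta_b)\varphi_{b,i}(x),\qquad \tau(z)=\cos(k\omega+\zeta_1+\dots+\zeta_\nu).
\]
The functions $\psi_b$ are bounded by a geometric series. For fixed $b$, the derivatives of $\varphi_{b,i}$ vanish outside the disjoint shells $\rho2^{-i-1}<|x_{S_b}-q_{S_b}|_\infty<\rho2^{-i}$. Those of order at most $s$ are $O(2^{si})$. Hence all derivatives of $\psi_b(\cdot,z)$ of order at most $s$ are bounded on $\R^m$, uniformly in $k$ and $z$.

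Expanding the cosines into exponentials gives
\[
\int\tau\prod_b\cos(i_b\omega+\zeta_b)\dd\pi=2^{-\nu}\,\I\{|i|=k\}.
\]
Therefore
\begin{equation}\label{phase}
\int\tau\prod_{b=1}^\nu\psi_b\dd\pi=2^{-\nu-sk}W_k,
\end{equation}
and so $\|W_k\|_{\A,s}\le C2^{sk}$. For later use, integrating over a single $\zeta_b$ also shows that
\begin{equation}\label{phase0}
\int\tau\prod_{b\in I}\psi_b\dd\pi=0\quad(I\subsetneq[\nu]),\qquad \int\prod_{b\in I}\psi_b\dd\pi=0\quad(\emptyset\neq I\subseteq[\nu]).
\end{equation}

Finally, take $k=\lfloor L_n\rfloor-k_0$. Lemma~\ref{lem:kernel}(i) gives $|\mathsf H_nW_k(q)-W_k(q)|\le C2^{-sk_0}L_n^{\nu-1}$. For a large constant $k_0$ and all large $n$, this is at most $W_k(q)/2$. By the Cauchy--Schwarz inequality,
\[
\|H_n\|_2^2\ge\frac{W_k(q)^2}{4\|W_k\|_2^2}\ge \frac{V_n}{C}.
\]
Lemma~\ref{lem:kernel}(iii) gives the reverse bound. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

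\emph{Linearization.} The bandwidth condition says that $a_n=O(e_n)$. By \eqref{decomp}, Lemmas~\ref{lem:mean} and~\ref{lem:noise}, and the continuity of $f(q,\cdot)$, we have for every $M$
\[
\sup_{|y-\theta|\le Me_n}\big|\Psi_n(\hat q,y)-G_n(q,\theta)-\bar\Psi_n(q,\theta)-f(q,\theta)(y-\theta)\big|=o_p(e_n).
\]
Let $t_n=O_p(e_n)$. The affine approximation in this display has slope $f(q,\theta)>0$, and it equals $t_n$ at a point within $O_p(e_n)$ of $\theta$. By Appendix~\ref{app:cons}, $\hat Y(t_n)$ is also within $O_p(e_n)$ of $\theta$. The two points therefore differ by $o_p(e_n)$, which means that
\begin{equation}\label{bahadur}
\hat Y(t_n)=\theta+b_n+\frac{t_n-G_n(q,\theta)}{f(q,\theta)}+o_p(e_n).
\end{equation}

\emph{Normality.} The variable $G_n(q,\theta)$ is the centered average of $\xi_{n,i}=H_n(X^i-q)(\I\{Y^i\le\theta\}-\beta)$. A direct calculation gives $\E\xi_{n,1}^2=nf(q,\theta)^2\sigma_n^2$. Since $|\I\{Y\le\theta\}-\beta|\ge\min(\beta,1-\beta)$, Assumption~\ref{as:dens} and Lemma~\ref{lem:ext} show that $\E\xi_{n,1}^2\asymp V_n$. Hence $\sigma_n\asymp e_n$.

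Also $\E\xi_{n,1}=O(a_n)=o(1)$, and $|\xi_{n,i}|\le CV_n=o(\sqrt{nV_n})$. Lindeberg's condition therefore holds, and \eqref{bahadur} with $t_n=0$ gives the limit law. The bound $b_n=O(a_n)$ is Lemma~\ref{lem:mean}(i). Under either additional hypothesis, Lemma~\ref{lem:kernel}(i) gives $b_n=o(e_n)$.

\emph{The interval.} The quantity $\sqrt n\,\hat s_n$ is the empirical $L^2$ norm of $H_n(X^i-\hat q)(\I\{Y^i\le\hat Y\}-\beta)$. By \eqref{ftc} and Minkowski's inequality, the function $\sup_{x\in U_n}|H_n(\cdot-x)-H_n(\cdot-q)|$ has $L^2$ norm $o(V_n^{1/2})$. By Markov's inequality, replacing $\hat q$ with $q$ thus changes the empirical norm by $o_p(V_n^{1/2})$.

Next, $|\hat Y-\theta|\le\sqrt{e_n}$ with probability tending to one, and
\[
\E\big[H_n^2(X-q)\I\{|Y-\theta|\le\sqrt{e_n}\}\big]=o(V_n).
\]
So replacing $\hat Y$ with $\theta$ also changes the norm by $o_p(V_n^{1/2})$.

Finally, the variance of $n^{-1}\sum_i\xi_{n,i}^2$ is at most $CV_n^3/n=o(V_n^2)$. Hence $\hat s_n/(f(q,\theta)\sigma_n)\to1$ in probability. Apply \eqref{bahadur} with $t_n=\pm z\hat s_n$. This gives $\hat Y(\pm z\hat s_n)=\hat Y\pm z\sigma_n+o_p(\sigma_n)$, and the last claims follow. \qed

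\section{Proof of Theorem \ref{thm:product}}

In this proof $H_n$ is the product kernel, $V_n=1/\Delta_n$, $e_n=(n\Delta_n)^{-1/2}$, and $a_n=\sum_j\delta_{n,j}^2=O(e_n)$. We have
\[
\|H_n\|_1=1,\qquad \|H_n\|_\infty\le CV_n,\qquad \|\partial_TH_n\|_2\le CV_n^{1/2}\prod_{j\in T}\delta_{n,j}^{-1}.
\]
The conclusions of Lemma~\ref{lem:mean} hold for the given law. For (i), Taylor's theorem gives $b_n=\sum_j\delta_{n,j}^2\mu_j+o(a_n)$, and $u$ is Lipschitz. Part (ii) follows from the uniform continuity of $f$. Part (iii) follows from (i), (ii) and the monotonicity of $\bar\Psi_n$ in $y$.

For any deterministic $x_n\to q$, Lindeberg's theorem and the continuity of $f_X$ and $u$ give
\begin{equation}\label{movingclt}
G_n(x_n,\theta)/e_n\Rightarrow N\Big(0,\ \beta(1-\beta)f_X(q)\Big[\int K^2\Big]^m\Big).
\end{equation}

By passing to subsequences, we may assume that each $n\delta_{n,j}^2$ either tends to infinity or stays bounded. At most one stays bounded, because $n\Delta_n\to\infty$. If none does, Appendix~\ref{app:noise} applies with $h_n=\min_j\delta_{n,j}$. The derivation of \eqref{bahadur} used only the conclusions of Lemmas~\ref{lem:mean} and~\ref{lem:noise}, so the theorem follows from \eqref{movingclt}.

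Suppose now that $n\delta_{n,1}^2$ is bounded. We couple the sample with one that is independent of $\hat q_1$. Let $k=\lceil\alpha_1n\rceil$, and let $F_1$ be the distribution function of $X_1$. Draw $\hat q_1$ from its law. Given $\hat q_1$, draw the following independently:
\begin{itemize}
\item an i.i.d.\ sequence $(A_i^-)$ from the law of $(X,Y)$ given $X_1<\hat q_1$;
\item an i.i.d.\ sequence $(A_i^+)$ from the law of $(X,Y)$ given $X_1>\hat q_1$;
\item a point $A^0$ from the law of $(X,Y)$ given $X_1=\hat q_1$;
\item a variable $N\sim\mathrm{Binomial}(n,F_1(\hat q_1))$.
\end{itemize}
Up to order, $\{A^-_1,\dots,A^-_{k-1},A^0,A^+_1,\dots,A^+_{n-k}\}$ has the law of the actual sample, with order statistic $\hat q_1$. Up to order, $\{A^-_1,\dots,A^-_N,A^+_1,\dots,A^+_{n-N}\}$ is an i.i.d.\ sample independent of $\hat q_1$. We mark quantities computed from the second sample with a tilde.

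Apart from $A^0$, the two samples differ in at most $2|N-k|+1=O_p(\sqrt n)$ points. With probability tending to one, the support of $H_n(\cdot-\hat q)$ lies in the box
\[
\{x:\ |x_1-\hat q_1|\le\delta_{n,1},\ |x_j-q_j|\le2\delta_{n,j}\text{ for }j\ge2\}.
\]
Given $N$ and $\hat q_1$ near $q_1$, each of the differing points falls in this box with probability at most $C\Delta_n$. Every point contributes at most $C/(n\Delta_n)$ to $\Psi_n$. Therefore
\[
\sup_y|\Psi_n(\hat q,y)-\tilde\Psi_n(\hat q,y)|=O_p\Big(\frac{1+\sqrt n\Delta_n}{n\Delta_n}\Big)=o_p(e_n).
\]

Let $x^\circ=(\hat q_1,q_2,\dots,q_m)$. Conditionally on $\hat q_1$, apply the bounds of Appendix~\ref{app:noise} to $\tilde G_n$ with base point $x^\circ$. Only sets $T\subseteq\{2,\dots,m\}$ occur in \eqref{ftc}, and $n\delta_{n,j}^2\to\infty$ for these coordinates. Hence, uniformly in $y$,
\[
\Psi_n(\hat q,y)=\tilde G_n(x^\circ,y)+\bar\Psi_n(\hat q,y)+o_p(e_n),
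\]
and $\tilde G_n(x^\circ,\cdot)$ satisfies the bounds of Lemma~\ref{lem:noise}(ii). So \eqref{bahadur} holds with $\tilde G_n(x^\circ,\theta)$ in place of $G_n(q,\theta)$. The point $x^\circ$ is independent of the second sample and tends to $q$ in probability. Thus \eqref{movingclt} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

\emph{Two hypotheses.} Let $R=4\rho/\min_j\min(\alpha_j,1-\alpha_j)$. Under $P_0$, let $X$ be uniform on $[0,R]^m$, and let $Y$ be an independent standard normal variable. Then $q=R\alpha$, and the CoVaR is $\theta_0=\Phi^{-1}(\beta)$.

Take the objects of Appendix~\ref{app:ext} for this $q$. Choose $\epsilon>0$, independent of $k$, so small that $(1\pm\epsilon\|\psi_b\|_\infty)^\nu\in[\frac12,2]$ and $\epsilon\|\psi_b\|_\infty<1$ for all $b$. For $a\in[0,1]$, define
\[
p_a(x\mid z)=R^{-m}\prod_{b=1}^\nu\big(1+a\epsilon\psi_b(x,z)\big),\qquad x\in[0,R]^m .
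\]
This is a probability density, because the $S_b$ are disjoint and $\int\varphi=0$. Let $\eta=\Phi-\frac12$, and let $\pi_y=(1+\eta(y)\tau)\pi$, which is a probability measure. By \eqref{phase} and \eqref{phase0},
\begin{equation}\label{mix}
\int p_1(x\mid z)\,\pi_y(\mathrm dz)=R^{-m}\big(1+\kappa(x)\eta(y)\big),\qquad \kappa=(\epsilon/2)^\nu2^{-sk}W_k .
\end{equation}
Under $P_1$, let $Y$ be standard normal, and let $X$ given $Y=y$ have the density \eqref{mix}. Since $\E\eta(Y)=0$, the vector $X$ is still uniform. The conditional distribution function of $Y$ at $q$ is $\Phi-\frac12\kappa(q)\Phi(1-\Phi)$. For large $k$ we have $\|\kappa\|_\infty\le1$, so its derivative lies in $(0,1)$. The CoVaR $\theta_1$ of $P_1$ thus satisfies
\[
d:=\theta_1-\theta_0\ge\tfrac12\beta(1-\beta)\kappa(q)\ge k^{\nu-1}2^{-sk}/C .
\]

By \eqref{WL2}, the chi-square divergence of $P_1$ from $P_0$ is at most $Ck^{\nu-1}2^{-(2s+r)k}$. Take $k=\lceil\log_2(1/\delta_n^*)\rceil+k_0$, with $k_0$ a large constant. For large $n$, the divergence is then at most $1/(8n)$, and $d\ge\varepsilon_n(r,\nu)/C$. The Kullback--Leibler divergence is at most the chi-square divergence and is additive over observations. Pinsker's inequality therefore gives $\mathrm{TV}(P_0^n,P_1^n)\le1/4$ \citep[Section~2.4]{T09}.

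\emph{Removing the hidden factor.} The law $P_1$ has the hidden factor $z$. We now encode it in $y$. Keep $n$ and $k$ fixed, and split $\R$ into $J$ intervals $I_1,\dots,I_J$ of equal normal probability. Pick $y_i\in I_i$. Let $a:\R\to[0,1]$ be a continuous function that vanishes at the endpoints of the intervals and equals one outside a set of normal probability $1/J$. For $\mathbf z=(z_1,\dots,z_J)$, let $P_{\mathbf z}$ have the density
\[
f_{\mathbf z}(x,y)=\Phi'(y)\,p_{a(y)}(x\mid z_i),\qquad y\in I_i .
\]

On $[0,R]^m\times\R$, this density is continuous and lies within a factor $2$ of that of $P_0$. Its $j$-th quantile therefore lies in $[\alpha_jR/2,\ R-(1-\alpha_j)R/2]$, so its cube $\X$ lies in $[0,R]^m$. Its conditional densities of $Y$ lie between $\Phi'/4$ and $4\Phi'$, so its CoVaR $\theta_{\mathbf z}$ lies in a fixed compact set. Thus Assumption~\ref{as:dens} holds. Assumption~\ref{as:net} follows from Remark~\ref{rem:markov} and the bounds on $\psi_b$. The required $B$ does not depend on $k$, $J$ or $\mathbf z$. Hence $P_0$ and all $P_{\mathbf z}$ belong to $\mathcal P^\circ$.

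Draw $z_i\sim\pi_{y_i}$ independently. We need two facts as $J\to\infty$.

First, $\mathrm{TV}(\E_{\mathbf z}P_{\mathbf z}^n,P_1^n)\to0$. Under both laws the $Y^i$ are i.i.d.\ standard normal. With probability at least $1-n^2/J$, they lie in distinct intervals and $a(Y^i)=1$ for all $i$. Given such values, the $X^i$ are independent under the mixture. Their densities are given by \eqref{mix}, with each $\eta(Y^i)$ changed by at most $1/J$.

Second, $\theta_{\mathbf z}\to\theta_1$ in probability. For fixed $x$ and $y\le\infty$, the value $g_{\mathbf z}(x,y)$ is a sum of $J$ independent terms of size $O(1/J)$. Its mean tends to the corresponding value under $P_1$, so it converges in probability to that value. The functions $g_{\mathbf z}(\cdot,y)$ have a common Lipschitz constant, so the convergence is uniform in $x\in[0,R]^m$. It follows that the quantile vector of $P_{\mathbf z}$ tends to $q$. The conditional distribution function there converges pointwise to that of $P_1$, which is strictly increasing. This proves the second fact.

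\emph{Conclusion.} Given an estimator $\tilde\theta$, let $\mathcal E=\{\tilde\theta\ge\theta_0+d/2\}$. We have $P_0^n(\mathcal E)+P_1^n(\mathcal E^c)\ge3/4$. If $P_0^n(\mathcal E)\ge3/8$, we are done. Otherwise $P_1^n(\mathcal E^c)>3/8$. By the two facts, for large $J$ there is some $\mathbf z$ with $P_{\mathbf z}^n(\mathcal E^c)\ge1/3$ and $\theta_{\mathbf z}\ge\theta_1-d/4$. In both cases, some law in $\mathcal P^\circ$ gives an error of at least $d/4$ with probability at least $1/3$. Theorem~\ref{thm:cons} with the bandwidth \eqref{opt} gives the matching upper bound. \qed

\section{Proof of Corollary \ref{cor:adapt}}

Let $p=(r,\nu)$ be the true pair, and let $p'=(r',\nu')\ge p$. Then
\[
(r-1)b+\min(b,\nu)\le(r'-1)b+\min(b,\nu')\qquad\text{for all }b\in\N.
\]
So the covering cost built from $p'$ is at most the one built from $p$, and Lemma~\ref{lem:block} remains true for it. The proof of Theorem~\ref{thm:cons} then gives $\hat Y_{p'}-\theta=O_p(\varepsilon_n(p'))$ uniformly over $\mathcal P$.

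Also $\varepsilon_n(p)\le\varepsilon_n(p')$ for large $n$, and there are finitely many pairs. Hence $p$ passes all its comparisons with probability tending to one. On that event $\hat p\le p$, and so $|\hat Y_{\hat p}-\hat Y_p|\le\lambda_n\varepsilon_n(p)$. \qed

\end{document}
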